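# Envy-Free Pricing in Large Markets with Multi-Dimensional Tastes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study envy-free item pricing in a large market whose seller has convex production costs. Each buyer type has an arbitrary downward-closed family of feasible bundles, and values are additive within a bundle. Item values are affine functions of a taste vector in $\mathbb R^d$ with a log-concave density. We assume that the types agree on the *effective peak* of each item, which holds, for instance, when they differ only in their feasible bundles.

For every fixed $d$, we give item prices whose profit is a constant fraction of the optimal welfare. The fraction does not depend on the number of items, the number of types, or the size of the bundles. The approximation factor is $O(d)$ in general. It is $(1+o(1))\ln d$ if tastes are Gaussian or if the families are matroids, a case that includes unit-demand buyers with arbitrary demand sets. Half of the optimal welfare can be kept at a further constant-factor loss in profit.

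The logarithm is necessary. For large fixed $d$, it is NP-hard to approximate the optimal profit within $(1-o(1))\ln d$, even with unit demand and no costs. It is NP-hard within $(\frac12-o(1))\ln d$ when all types also share one Gaussian distribution of values.

## 1 Introduction

When can a single list of item prices collect a constant share of the surplus in a heterogeneous market? The obstacle is envy-freeness: a low price intended for one group of buyers is available to all the others. For unit-demand buyers, the problem has an approximation that is logarithmic in the number of buyers [19], and this is essentially the best possible in the worst case [9, 13].

Anshelevich, Kar and Sekar [2] found a way around this barrier that leaves the demand sets unrestricted. They consider large markets in which all buyer types have log-concave inverse demand and the same peak value, and they obtain a constant factor even with convex production costs. However, once her type is fixed, a buyer in their model is described by one number, because she values all her acceptable items equally. Their extension to bundles [3] also has one number per buyer, and it loses a factor logarithmic in the ratio of bundle sizes.

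We show that constant factors survive when a buyer is described by any fixed number of parameters. She may value items differently, her values may be correlated and unbounded, and she may buy many items under an arbitrary packing constraint. For matroid constraints we determine the dependence on the number of parameters, including the leading constant.

#### Our Model

A seller produces items at convex cost. A buyer has a type, which specifies the bundles she can use, and a random taste $\theta\in\mathbb R^d$. Her value for each item is affine in $\theta$, as in the characteristics model of demand [7, 11]. The two applications proposed in [2] illustrate what this adds.

1. **Vehicle charging.** A driver needs several time slots from among those in which she is parked. Her value for a slot depends on how she weighs charging speed, delay and location.
2. **Display advertising.** An advertiser can use certain combinations of slots. Her value for a slot is a weighted sum of a few audience statistics.

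We replace the peak value of [2] by an *effective peak* $\lambda_t(c)$. Take the most likely taste that values item $t$ at $c$ or more. Then $\lambda_t(c)$ is the highest value for $t$ among tastes that are at most $e^{5(d+1)}$ times less likely.

We assume that the types agree on this function. This is automatic if they share a distribution of values. If tastes are uniform on convex bodies, it says exactly that the types agree on the highest possible value of each item.

### 1.1 Our Results

The following results hold for log-concave tastes, additive values within bundles, uniform effective peaks and arbitrary convex costs. Profit is compared with the optimal *welfare*.

| Feasible bundles | Tastes | Factor achieved | NP-hard factor |
|---|---|---|---|
| matroids, including unit demand | log-concave | $(1+o(1))\ln d$ | $(1-o(1))\ln d$ |
| any downward-closed families | Gaussian | $(1+o(1))\ln d$ | $(\frac12-o(1))\ln d$ |
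| any downward-closed families | log-concave | $O(d)$ | $(1-o(1))\ln d$ |

The upper bounds are in Theorem 3.2, which also trades profit against welfare. The lower bounds are in Theorem 6.1. The algorithm solves a number of convex welfare programs that depends only on $d$ and the welfare target. With constant marginal costs, it can instead post explicit random prices without knowing the feasible bundles.

Section 5 relaxes two assumptions. If the types' effective peaks, measured above the efficient prices, differ by a factor $\Delta$, the guarantee degrades by an additive $O(\log\Delta)$. For independent unit-demand buyers, the profit bound also holds in expectation in finite markets, where a truthful mechanism attains it.

Production costs are the main difficulty. They confine the buyers of each item to a tail of the taste distribution. These tails can be arbitrarily rare and can overlap in any pattern, and there are too many for a union bound. Two ideas deal with this.

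1. At *every* price vector, consumer surplus is comparable to the total distance between the prices of the purchased items and their effective peaks. We prove this by moving buyers between level sets of the density, separately for each item.
2. This comparison confines the useful markups to a bounded range, so a one-parameter family of competitive equilibria contains a profitable one.

### 1.2 Related Work

The closest work is [2, 3]. Our pricing rule is the stopping criterion of [2], with the effective peak in place of the peak. A log-concave density and a log-concave inverse demand are different conditions, and we do not improve the factor $1.88$ of [2] in its own setting.

Walrasian prices with reserves were used for envy-free pricing by Guruswami et al. [19]. Scaling prices and charging the lost utility to revenue is a known device; see Balcan, Blum and Mansour [5] and Chawla, Teng and Tzamos [16]. Gallego and Berbeglia [18] bound the loss from pricing along a fixed direction by the logarithm of the spread of the optimal personalized prices. Blum et al. [8] give profit guarantees with production costs that depend on the size of the market. What is new here is a direction along which the relevant range depends only on $d$.

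For a unit-demand buyer with independent item values, constant factors and approximation schemes are known [10, 15, 20]. Both common tastes and heterogeneous demand sets break that independence. Geometric pricing [14] also exploits low dimension, but does so by restricting the demand sets. Caplin and Nalebuff [11] applied Brunn–Minkowski-type inequalities to the characteristics model to establish price equilibria. The regions in our Lemma 4.1 are a variant of Macbeath regions (see [6]).

## 2 Model and Preliminaries

The seller has a finite set $S$ of items. Producing $y$ units of item $t$ costs $C_t(y)=\int_0^y c_t$. The marginal cost $c_t:[0,\infty)\to[0,\infty]$ is non-decreasing and finite near $0$. Infinite marginal costs express limited supply.

**Buyers.** There is a finite set $B$ of types. Type $i$ is a continuum of mass $N_i$ with a downward-closed family $\mathcal F_i\subseteq 2^S$, whose union we denote by $S_i$. Its tastes have a log-concave density on $\mathbb R^d$. The value of $t\in S_i$ is a non-constant affine function $v_{it}(\theta)$, and a bundle $F\in\mathcal F_i$ is worth $\sum_{t\in F}v_{it}(\theta)$. The type is *unit-demand* if its bundles have at most one item.

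**Envy-Freeness.** A solution consists of prices $p\in[0,\infty]^S$ and a measurable, possibly randomized, assignment of feasible bundles. It is envy-free if every buyer receives a bundle that maximizes value minus price. If $y_t$ units of $t$ are sold, the profit (or revenue) is $\sum_t(p_ty_t-C_t(y_t))$. Welfare is total value minus total cost. Its maximum $SW^*$ bounds the profit of every envy-free solution.

**Definition (Effective Peak).** Put $s=5(d+1)$. Write the density of type $i$ as $e^{-V}$, with $V$ convex and lower semicontinuous. The level sets $L_a=\{V\le a\}$ are compact and convex. For $t\in S_i$, let
$$a_{it}(c)=\min\{V(\theta):v_{it}(\theta)\ge c\},\qquad \lambda_{it}(c)=\max\{v_{it}(\theta):V(\theta)\le a_{it}(c)+s\}.$$
If $a_{it}(c)=\infty$, let $\lambda_{it}(c)=c$. The *headroom* is $\tau_{it}(c)=\lambda_{it}(c)-c\ge0$, with $\tau_{it}(\infty)=0$.

If tastes are uniform on a convex body and the item's highest value is $\lambda^{\max}$, then $\lambda_{it}(c)=\max(c,\lambda^{\max})$. If tastes are Gaussian and the item's value has mean $\mu$ and variance $\sigma^2$, then
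$$\lambda_{it}(c)=\mu+\sqrt{((c-\mu)^+)^2+2s\sigma^2}.$$

**Assumption (Uniform Effective Peaks).** For each $t$, all types with $t\in S_i$ have the same function $\lambda_{it}$. We denote it by $\lambda_t$, and the headroom by $\tau_t$.

The next two facts are proved in Appendix A.

**Proposition 2.1.** *The effective peak is non-decreasing in $c$, and the headroom is non-increasing.*

**Proposition 2.2.** *There is an envy-free solution with finite prices that maximizes welfare and satisfies $c_t(y)\le p_t$ for all $y<y_t$. Its prices are obtained by minimizing a convex function.*

We call such a solution an *equilibrium* for the costs $c$.

## 3 Large Markets with Uniform Effective Peaks

The central lemma concerns one type at arbitrary prices.

**Lemma 3.1.** *Fix a type $i$, prices $p$, and any utility-maximizing choice of bundles $F(\theta)$. Let $U$ be the expected utility, and let $T=\mathbb E\sum_{t\in F(\theta)}\tau_{it}(p_t)$. Then*
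$$\tfrac12U\le T\le\Lambda U,$$
*where we may take*

1. *$\Lambda=e^{5(d+1)}$ in general;*
2. *$\Lambda=6(d+1)$ if $\mathcal F_i$ is a matroid;*
3. *$\Lambda=675(d+1)$ if tastes are Gaussian.*

We prove it in Section 4. In this section, $\Lambda\ge12$ is any number for which the lemma holds for every type.

For $\kappa\in[0,1]$, define the inflated marginal costs
$$c^\kappa_t(y)=c_t(y)+\kappa\,\tau_t(c_t(y))=(1-\kappa)c_t(y)+\kappa\,\lambda_t(c_t(y)).$$
They are non-decreasing by Proposition 2.1. Let $\mathcal E(\kappa)$ be an equilibrium for these costs. It is envy-free in the true market as well, since envy-freeness does not involve costs.

**Algorithm 1** (with welfare parameter $\delta\in(0,1]$).

1. Set $\varepsilon=1/\ln(\Lambda/\delta)$ and $m=\lceil\log_{1+\varepsilon}(\Lambda/(\delta\varepsilon))\rceil$. Let $\kappa_j=(1+\varepsilon)^{-j}$ for $0\le j\le m$.
2. Compute $\mathcal E(0)$ and $\mathcal E(\kappa_0),\dots,\mathcal E(\kappa_m)$.
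3. Among the solutions with true welfare at least $(1-\delta)SW^*$, return the one with the highest true profit.

Define $\rho(\Lambda/\delta)=(2+\varepsilon m)/(1-\varepsilon)$. Since $1\le\varepsilon/\ln(1+\varepsilon)\le1+\varepsilon$, we have
$$\rho(x)=\ln x+\ln\ln x+O(1)\qquad(x\ge12).$$

### 3.1 Simultaneous Guarantees for Revenue and Welfare

**Theorem 3.2.** *In the model of Section 2 with uniform effective peaks, Algorithm 1 returns an envy-free solution with*
$$\text{welfare}\ \ge(1-\delta)SW^*,\qquad \text{profit}\ \ge\frac{\delta\,SW^*}{\rho(\Lambda/\delta)}.$$
*For $\delta=1$, the approximation factor is $O(d)$. It is $(1+o(1))\ln d$ if every type has a matroid constraint or Gaussian tastes.*

*Proof.* Let $p$ and $y$ be the prices and quantities of $\mathcal E(\kappa)$, and let $U(\kappa)$ be the total utility of the buyers. Define
$$G(\kappa)=\sum_t\int_0^{y_t}(p_t-c_t^\kappa(y))\,dy,\qquad M(\kappa)=\sum_t\int_0^{y_t}\tau_t(c_t(y))\,dy,\qquad T(\kappa)=\sum_ty_t\tau_t(p_t).$$
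All three are non-negative. The true profit is $\pi(\kappa)=G(\kappa)+\kappa M(\kappa)$.

The optimal welfare under the inflated costs is $W(\kappa)=U(\kappa)+G(\kappa)$. It is non-increasing in $\kappa$, it equals $SW^*$ at $\kappa=0$, and it is at most the true welfare of $\mathcal E(\kappa)$. Summing Lemma 3.1 over the types gives $U(\kappa)/2\le T(\kappa)\le\Lambda U(\kappa)$.

The allocation of $\mathcal E(\kappa)$ remains feasible at any $\kappa'>\kappa$. Hence
$$W(\kappa)-W(\kappa')\le(\kappa'-\kappa)M(\kappa).\tag{1}$$

Every unit sold has true marginal cost $c\le p_t$. By Proposition 2.1,
$$\tau_t(p_t)\le\tau_t(c)\le\tau_t(p_t)+p_t-c.$$
Using the right inequality at $\kappa=0$ and the left one at $\kappa=1$, we obtain
$$M(0)\le T(0)+G(0)\le\Lambda W(0),\tag{2}$$
$$W(1)\le2T(1)+G(1)\le2M(1)+G(1)\le2\pi(1).\tag{3}$$

Since $\kappa_m\le\varepsilon\delta/\Lambda$, inequalities (1) and (2) give $W(\kappa_m)\ge(1-\varepsilon\delta)SW^*$. Inequality (1) also gives
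$$W(\kappa_j)-W(\kappa_{j-1})\le\varepsilon\kappa_jM(\kappa_j)\le\varepsilon\pi(\kappa_j).$$

Let $j^*$ be the least index with $W(\kappa_{j^*})\ge(1-\delta)SW^*$. Every $\mathcal E(\kappa_j)$ with $j\ge j^*$ passes the test in Step 3. If $j^*>0$, then
$$\delta(1-\varepsilon)SW^*\le W(\kappa_m)-W(\kappa_{j^*-1})\le\varepsilon\sum_{j=j^*}^m\pi(\kappa_j).$$
If $j^*=0$, then by (3),
$$(1-\varepsilon)SW^*\le W(\kappa_m)\le2\pi(\kappa_0)+\varepsilon\sum_{j=1}^m\pi(\kappa_j).\tag{4}$$
In both cases, some solution that passes the test has profit at least $\delta(1-\varepsilon)SW^*/(2+\varepsilon m)$. ∎

For $\delta=1$ we always have $j^*=0$, so (4) gives the following.

**Corollary 3.3.** *Under the same assumptions, take $\delta=1$. Draw $\kappa_0$ with probability $2/(2+\varepsilon m)$, and each other $\kappa_j$ with probability $\varepsilon/(2+\varepsilon m)$. Then $\mathcal E(\kappa)$ has expected profit at least $SW^*/\rho(\Lambda)$.*

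In general, computing an equilibrium requires access to the buyers' demands. With constant marginal costs $c_t$ it does not, because the seller can post $p_t=(1-\kappa)c_t+\kappa\lambda_t(c_t)$.

## 4 Comparing Surplus with Headroom

We now prove Lemma 3.1. Drop the index $i$ and delete items of infinite price. By averaging, we may assume that $F(\theta)$ is deterministic.

Write $X_t=v_t-p_t$, $a_t=a_t(p_t)$ and $\tau_t=\tau_t(p_t)$. When $a_t$ is finite, we have
$$a_t=\min\{V:X_t\ge0\},\qquad\tau_t=\max_{L_{a_t+s}}X_t.$$

Let $h_A(\theta)$ be the best utility from a feasible bundle inside $A\subseteq S$, and let $h=h_S$. Downward closure has two consequences:

- $X_t(\theta)\ge0$ for every $t\in F(\theta)$.
- $h_A\ge\sum_{t\in F\cap A}X_t^+$ for every feasible $F$.

For $\phi\ge0$, Fubini's theorem gives $\mathbb E\phi=\int_{\mathbb R}e^{-a}\big(\int_{L_a}\phi\big)\,da$. With $\Phi(a)=\int_{L_a}h$, it follows that
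$$\int_{\mathbb R}e^{-a}\Phi(a+r)\,da=e^rU\qquad\text{for every real }r.\tag{5}$$
Convexity of $V$ gives $(1-\eta)L_a+\eta L_b\subseteq L_{(1-\eta)a+\eta b}$.

### 4.1 Arbitrary Downward-Closed Families

The items in a bundle may reach their peaks at very different tastes. The next lemma moves each item toward its own peak and controls the collisions that result.

**Lemma 4.1.** *Let $K,K'\subset\mathbb R^d$ be non-empty, compact and convex, and put $\mu_t=\max_{K'}X_t$. Let $F:K\to\mathcal F$ be measurable, with $X_t(x)\ge0$ for all $t\in F(x)$. Then*
$$\int_K\sum_{t\in F(x)}\big(X_t(x)+2\mu_t\big)\,dx\ \le\ 4\cdot8^d\int_{(K+K')/2}h.$$

*Proof.* For $y\in(K+K')/2$, let
$$N(y)=\{x\in K:\ y\in\tfrac14x+\tfrac14K+\tfrac12K'\}.$$
Whenever $N(y)$ has positive volume,
$$h(y)\ge\frac1{\operatorname{vol}N(y)}\int_{N(y)}\sum_{t\in F(x)}X_t(y)^+\,dx.\tag{6}$$
The pairs $(x,y)$ with $x\in N(y)$ and $\operatorname{vol}N(y)=0$ form a null set, which we ignore.

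Fix $t$, and let $K_t=K\cap\{X_t\ge0\}$. If $K_t$ has volume zero, then $t$ contributes nothing to the left side of the lemma. Otherwise, let $w_t$ and $z_t$ maximize $X_t$ on $K$ and $K'$ respectively. For $x$ with $t\in F(x)$, consider
$$Y_t(x)=\tfrac14x+\tfrac14K_t+\tfrac12z_t.$$
This set has volume $4^{-d}\operatorname{vol}K_t$. Every $y\in Y_t(x)$ satisfies $x\in N(y)$ and $4X_t(y)\ge X_t(x)+2\mu_t$.

For such a $y$, every $x'\in N(y)$ satisfies
$$X_t(x')\ge4X_t(y)-X_t(w_t)-2\mu_t\ge-X_t(w_t).$$
So $(x'+w_t)/2\in K_t$, and therefore $\operatorname{vol}N(y)\le2^d\operatorname{vol}K_t$.

Now integrate (6) over $y$ and exchange the order of integration. For each pair $(x,t)$, keep only $y\in Y_t(x)$. That pair contributes at least $8^{-d}(X_t(x)+2\mu_t)/4$. ∎

Let $A(\theta)=\{t:V(\theta)>a_t+s\}$. These are the items for which $\theta$ is too unlikely to count toward the effective peak.

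**Lemma 4.2.** $\mathbb E\,h_{A(\theta)}(\theta)\le U/2$.

*Proof.* For $\theta\in L_a$, we have $A(\theta)\subseteq A_a:=\{t:a_t\le a-s\}$. If $A_a$ is non-empty, apply Lemma 4.1 with $K=L_a$, $K'=L_{a-s}$, and the best bundles inside $A_a$. Every $t\in A_a$ has $\mu_t\ge0$, so
$$\int_{L_a}h_{A_a}\le4\cdot8^d\,\Phi(a-s/2).$$
By (5), the expectation is at most $4\cdot8^de^{-s/2}U=\frac12(8e^{-5/2})^{d+1}U\le U/2$. ∎

*Proof of the lower bound and part 1 of Lemma 3.1.* If $t\in F(\theta)\setminus A(\theta)$, then $\theta\in L_{a_t+s}$, so $X_t(\theta)\le\tau_t$. Lemma 4.2 now gives $U\le T+U/2$.

For the upper bound, apply Lemma 4.1 with $K=L_a$ and $K'=L_{a+s}$. If $x\in L_a$ and $t\in F(x)$, then $a_t\le a$, so $\mu_t\ge\tau_t$. Thus
$$\int_{L_a}\sum_{t\in F(x)}\tau_t\,dx\le2\cdot8^d\,\Phi(a+s/2).$$
By (5), $T\le2\cdot8^de^{s/2}U\le e^sU$. ∎

### 4.2 Matroids

For a matroid, the items that land on the same taste always form a feasible bundle. This removes the exponential loss.

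*Proof of part 2 of Lemma 3.1.* For a weight vector $w$, order the items by decreasing weight, breaking ties by index. The greedy set $\Gamma(w)$ contains $t$ exactly when $w_t>0$ and $t$ is not spanned by the earlier items.

We may assume that $F(\theta)=\Gamma(X(\theta))$. Indeed, for almost every $\theta$, distinct functions $X_t$ take distinct non-zero values. All optimal bundles then have the same multiset of weights, and hence the same multiset of functions. The function $X_t$ determines $\tau_t$, so $T$ does not depend on tie-breaking.

Fix $\eta\in(0,1)$ and a non-empty level set $L_a$. Let $z_t$ maximize $X_t$ on $L_{a+s}$, and put $\mu_t=X_t(z_t)$. Define
$$R_t=\{x\in L_a:t\in F(x)\},\qquad R'_t=(1-\eta)R_t+\eta z_t\subseteq L_{a+\eta s}.$$
For $x\in R_t$ and $y=(1-\eta)x+\eta z_t$, we have
$$X_t(y)-\eta\mu_t=(1-\eta)X_t(x),\qquad X_u(y)-\eta\mu_u\le(1-\eta)X_u(x)\quad\text{for all }u.$$
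Under the weights $X(y)-\eta\mu$, item $t$ therefore stays positive and gains no predecessor. Hence $t\in\Gamma(X(y)-\eta\mu)$.

These weights do not depend on $t$. So for every $y$, the set $\{t:y\in R'_t\}$ is feasible, and
$$\Phi(a+\eta s)\ge\sum_t\int_{R'_t}X_t=(1-\eta)^d\sum_t\int_{R_t}\big((1-\eta)X_t+\eta\mu_t\big).$$
As before, $\mu_t\ge\tau_t$ whenever $R_t$ is non-empty. By (5),
$$e^{\eta s}U\ge(1-\eta)^d\big((1-\eta)U+\eta T\big).$$
The two sides agree at $\eta=0$. Comparing their derivatives there gives $T\le(s+d+1)U=6(d+1)U$. ∎

### 4.3 Gaussian Tastes

For Gaussian tastes, a small random perturbation of $\theta$ benefits many items of a bundle at once.

*Proof of part 3 of Lemma 3.1.* After an affine change of variables, $\theta$ is standard Gaussian and $X_t=\sigma_t(\langle u_t,\theta\rangle-b_t)$, with $|u_t|=1$ and $\sigma_t>0$. Then
$$\tau_t=\sigma_t\Big(\sqrt{(b_t^+)^2+2s}-b_t\Big).$$
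Put $r_j=2^j\sqrt s$. Class $0$ consists of the items with $b_t\le r_0$, and class $j\ge1$ of those with $r_{j-1}<b_t\le r_j$. Let $h_j$ be the best utility from class $j$, and let $T_j$ be the contribution of that class to $T$.

Fix $j$. Put $\beta=1/r_j$ and $\alpha=\sqrt{1-\beta^2}$, so that $\beta^2/2\le1-\alpha\le\beta^2$. For an independent standard Gaussian $g$, the vector $\theta'=\alpha\theta+\beta g$ is again standard Gaussian. If $t\in F(\theta)$ belongs to class $j$, then
$$X_t(\theta')\ge\sigma_t\big(\beta\langle u_t,g\rangle-(1-\alpha)b_t\big).$$
Let $e_t=\mathbb E_gX_t(\theta')^+$. We have $(1-\alpha)b_t\le\beta$, and a standard normal $Z$ has $\mathbb E(Z-1)^+>0.08$. So $e_t\ge0.08\,\beta\sigma_t$. If $b_t<0$, then $j=0$, and also $e_t\ge\sigma_t|b_t|/(2s)$.

The quantity $\sqrt{(b_t^+)^2+2s}-b_t^+$ is at most $\sqrt{2s}$ in class $0$, and at most $s/b_t$ in the other classes. In both cases it is at most $2s\beta$. Therefore
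$$\tau_t\le2s\beta\sigma_t+\sigma_t(-b_t)^+\le27s\,e_t.$$
The bundle $F(\theta)$ is feasible for the buyer $\theta'$ too, so $T_j\le27s\,\mathbb Eh_j$.

It remains to sum over the classes. For $j\ge1$, the function $h_j$ vanishes on $|\theta|\le r_{j-1}$. On $|\theta|>r_{j+1}$, every item of class $j$ lies in $A(\theta)$. Lemma 4.2, applied to the family restricted to class $j$, gives
$$\mathbb Eh_j\le2\,\mathbb E\big[h\cdot\mathbf 1\{r_{j-1}<|\theta|\le r_{j+1}\}\big].$$
Each $\theta$ lies in at most two of these shells, and $\mathbb Eh_0\le U$. Thus $\sum_j\mathbb Eh_j\le5U$, and $T\le135sU=675(d+1)U$. ∎

## 5 Relaxing the Peak and Large-Market Assumptions

Suppose first that the types have different effective peaks. Define $\lambda_t=\max_{i:t\in S_i}\lambda_{it}$ and $\tau_t=\max_{i:t\in S_i}\tau_{it}$. Let $p^*$ be the prices of $\mathcal E(0)$. Let $\Delta\ge1$ satisfy $\tau_t(p_t^*)\le\Delta\,\tau_{it}(p^*_t)$ whenever a positive mass of type $i$ receives $t$ in $\mathcal E(0)$.

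**Theorem 5.1.** *Without uniform effective peaks, Theorem 3.2's bounds on welfare and profit hold with $\Delta\Lambda$ in place of $\Lambda$, both in the algorithm and in the guarantee.*

*Proof.* Taking maxima preserves Proposition 2.1. It can only increase $T(\kappa)$, so $U(\kappa)\le2T(\kappa)$ still holds. The upper bound on $T$ was used only at $\kappa=0$, where now $T(0)\le\Delta\Lambda U(0)$. ∎

Next, consider finitely many buyers and indivisible units with non-decreasing marginal costs.

**Theorem 5.2.** *Suppose that the buyers are unit-demand and have independent log-concave tastes in $\mathbb R^d$, with uniform effective peaks. Draw $\kappa$ as in Corollary 3.3, with $\Lambda=6(d+1)$, and run VCG with costs $c^\kappa$. This mechanism is dominant-strategy truthful and always envy-free. Its expected profit is at least $\mathbb E[SW^*]/\rho(6(d+1))$.*

*Proof.* Treat each unit as an object whose reserve price is its inflated cost. In an assignment market, VCG is truthful and its payments are the minimal Walrasian prices [21]. All sold units of an item have the same price $p_t$, which is the lowest price of any of its units and is at least their reserves. The outcome is therefore envy-free.

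Condition on the tastes of all buyers other than $i$. Buyer $i$ then faces fixed VCG prices, receives a best option at those prices, and pays its price. Lemma 3.1 applies to these prices. Averaging and summing over $i$ gives
$$\tfrac12\mathbb EU(\kappa)\le\mathbb ET(\kappa)\le\Lambda\,\mathbb EU(\kappa).$$
The other steps in (1)–(3) hold for each realization. Hence (4) holds in expectation. ∎

## 6 Lower Bounds

**Theorem 6.1.** *Let $d$ be fixed and sufficiently large. Consider large markets with unit demand, zero costs and uniform effective peaks. It is NP-hard to distinguish optimal profit at most $1+o(1)$ from optimal profit at least*

1. *$(1-o(1))\ln d$, when tastes are uniform on a simplex;*
2. *$(\frac12-o(1))\ln d$, when tastes are standard Gaussian and the types differ only in their demand sets.*

*Here $o(1)$ tends to $0$ as $d\to\infty$. In both constructions, the low-profit instances also have welfare at least the displayed quantity. So the same gaps between welfare and profit hold unconditionally.*

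The proof is in Appendix B. It starts from a hard instance in which each buyer has a single value. For part 1, that value becomes the base of a simplex, near which most of the volume lies. For part 2, it is encoded in the number of nearly orthogonal items in the buyer's demand set.

## 7 Conclusion

With log-concave tastes and uniform effective peaks, the loss from envy-free item pricing is bounded in terms of the dimension of tastes alone. For matroid constraints, the approximation threshold is $(1+o(1))\ln d$. Two gaps remain. For Gaussian tastes, the leading constant lies between $\frac12$ and $1$. For general downward-closed families and general log-concave tastes, we do not know whether $O(d)$ can be improved to $O(\log d)$.

## Appendix A Proofs from Section 2

*Proof of Proposition 2.1.* Let $a_0=\min V$, and let $\psi(a)=\max_{L_a}v_{it}$ for $a\ge a_0$. This function is non-decreasing and concave. It is continuous at $a_0$ by compactness, and hence everywhere.

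Since $a_{it}(c)$ is non-decreasing, so is $\lambda_{it}(c)=\psi(a_{it}(c)+s)$. For $c\le\psi(a_0)$ the effective peak is constant, so the headroom decreases. For $c\ge\psi(a_0)$ with $a=a_{it}(c)$ finite, we have $\psi(a)=c$. The headroom is then $\psi(a+s)-\psi(a)$, which is non-increasing by concavity.

Finally, if $a_{it}(c)=\infty$, the headroom is $0$ and $\lambda_{it}(c)=c\ge\sup\psi$. Both monotonicity statements therefore extend to this range. ∎

*Proof of Proposition 2.2.* Let $N=\sum_iN_i$, and let $U_i(p)$ be the expected utility of type $i$ at prices $p$. The function
$$\Psi(p)=\sum_iN_iU_i(p)+\sum_t\int_0^N(p_t-c_t(y))^+\,dy$$
is finite and convex on $\mathbb R^S$. It is at least the welfare of every allocation. It is coercive on the non-negative orthant, and $\Psi(p^+)\le\Psi(p)$. So it has an unconstrained minimizer $p\ge0$.

The set $-\partial U_i(p)$ consists of the expected demands of randomized utility-maximizing choices. The condition $0\in\partial\Psi(p)$ therefore gives an envy-free allocation with $c_t(y)\le p_t$ for $y<y_t$ and $c_t(y)\ge p_t$ for $y_t<y<N$. Its welfare equals $\Psi(p)$, so it is optimal. ∎

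## Appendix B Proofs from Section 6

We use Label Cover in the following form [4, 17, 22]. An instance is a biregular bipartite graph with an alphabet $\Sigma$ and a non-empty relation $R_e\subseteq\Sigma^2$ on each edge. For every fixed $\xi\in(0,\frac12)$, it is NP-hard to distinguish two cases:

- YES: some labeling satisfies all edges.
- NO: every labeling satisfies at most a $\xi$ fraction of the edges.

This holds with the degrees and $|\Sigma|$ at most $\xi^{-O(1)}$.

### B.1 A Base Instance

The first gadget is in the spirit of red-blue set cover [12]. The layers with decreasing mass follow the pattern of earlier pricing reductions [9, 13].

**Lemma B.1.** *Fix $\eta\in(0,1)$ and put $\xi=\eta^7/32$. From a Label Cover instance, one can construct in polynomial time a set $I$ and explicit distributions of two random subsets $P,Q\subseteq I$, of size $\eta^{-O(1)}$ for small $\eta$, such that:*

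- *YES: some $A\subseteq I$ always meets $P$, and meets $Q$ with probability at most $\eta$.*
- *NO: every $A\subseteq I$ satisfies $\Pr[Q\cap A\ne\emptyset]\ge\Pr[P\cap A\neq\emptyset]-\eta$.*

*Proof.* Add unused labels so that $|\Sigma|\ge4/\eta$. Put $w=\lfloor\eta|\Sigma|/2\rfloor\ge\eta|\Sigma|/4$. Let $I$ consist of the triples $(e,a,b)$ with $(a,b)\in R_e$.

The set $P$ contains all triples of a uniformly random edge. To form $Q$, draw $w$ independent uniform (vertex, label) pairs from each side of the graph, and take all triples that use a drawn pair.

In the YES case, let $A$ be the triples of a satisfying labeling. It meets $Q$ with probability at most $2w/|\Sigma|\le\eta$.

In the NO case, give each vertex the list of labels that $A$ uses there. Let $\ell$ be the expected sum of the two list sizes on a random edge. By biregularity, $Q$ misses $A$ with probability at most $e^{-\eta\ell/4}$. If $\ell\ge4/\eta^2$, this is at most $\eta$ and we are done.

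Otherwise, all but an $\eta/2$ fraction of the edges have list sizes summing to at most $8/\eta^3$. Choose labels uniformly from the lists. Each such edge that has a triple in $A$ is satisfied with probability at least $\eta^6/16$. Hence $\Pr[P\cap A\ne\emptyset]\le\eta/2+16\xi/\eta^6=\eta$. ∎

Let $J$ be large and fixed, and put $J_0=\lceil\ln^2J\rceil$. A *base instance* has zero costs and levels $j=J_0,\dots,J$. Level $j$ has mass $w_j=1/(j(j+1))$. Each of its buyers purchases the cheapest item in her demand set if it costs at most $j$. Note that
$$\sum_{j\ge i}w_j\le\frac1i,\qquad\sum_jjw_j=(1-o(1))\ln J.\tag{7}$$

**Lemma B.2.** *For base instances with demand sets of size $J^{O(1)}$, it is NP-hard to distinguish the following cases.*

- *YES: there are prices in $\{J_0,\dots,J,\infty\}$ under which, for every $j$, all but a $1/J$ fraction of level $j$ face a cheapest price of exactly $j$.*
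- *NO: every price vector earns at most $1+o(1)$.*

*Proof.* Apply Lemma B.1 with $\eta=J^{-2}$, and make one copy $I_j$ of $I$ for each level. A level-$j$ demand set consists of a sample of $P$ in $I_j$ and a sample of $Q$ in each $I_i$ with $i<j$. All samples are independent.

In the YES case, price the copy of $A$ in $I_j$ at $j$, and everything else at $\infty$. A level-$j$ buyer always sees the price $j$. She sees a lower price with probability at most $J\eta$.

In the NO case, fix prices, and let $H_j$ be the distribution function of the cheapest price at level $j$. For $i<j$, the demand sets at levels $i$ and $j$ have the same distribution below layer $i$. In layer $i$, the former has $P$ and the latter has $Q$. Independence and Lemma B.1 give $H_j(x)\ge H_i(x)-\eta$ for all $x$.

Put $g_j=H_j(j)$, and let $\iota(u)$ be the least $i$ with $g_i\ge u$. If $u+\eta\le g_j$, then $i=\iota(u+\eta)\le j$ and $H_j(i)\ge u$. So the quantile $H_j^{-1}(u)$ is at most $\iota(u+\eta)$. The mean payment at level $j$ is therefore
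$$\int_0^{g_j}H_j^{-1}(u)\,du\le\eta j+\int_0^{g_j}\iota(u)\,du.$$
By (7), the revenue is at most
$$\eta\sum_jjw_j+\int_0^{\max_jg_j}\iota(u)\sum_{j\ge\iota(u)}w_j\,du\le1+o(1).\qquad∎$$

### B.2 Proof of Theorem 6.1, Part 1

Take $J=d-1$. Let $\theta$ be uniform on the simplex $\{\theta\ge0:\sum_k\theta_k\le1\}$. A level-$j$ buyer keeps her demand set and values every item in it at
$$v=d-(d-j)\sum_k\theta_k.$$
Every type has peak $d$, so the effective peaks are uniform. Since $v>j$ almost surely, the welfare is at least $(1-o(1))\ln d$. In the YES case, the prices of Lemma B.2 earn $(1-o(1))\ln d$.

For the NO case, put $\gamma=2\ln d$. Since $\Pr[\sum_k\theta_k\le x]=x^d$, we have
$$\Pr[v>j+\gamma]\le(1-\gamma/d)^d\le d^{-2}.$$
Buyers in this event pay at most $d$ each, and so contribute $o(1)$. Under any prices $p$, every other buyer pays at most $\gamma$ more than she would in the base instance at prices $(p-\gamma)^+$. The revenue is at most $1+\gamma/J_0+o(1)=1+o(1)$. ∎

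### B.3 Proof of Theorem 6.1, Part 2

**Construction.** Put $\epsilon=1/\ln^2d$, $J=\lfloor\epsilon\sqrt d/2\rfloor$ and $\gamma=\ln J$. Then $\ln J=(\frac12-o(1))\ln d$.

Choose unit vectors $u_z\in\mathbb R^d$, indexed by $z\in\{0,1\}^{J^2}$, with pairwise inner products at most $\epsilon$. They exist by a union bound, since two random normalized sign vectors violate this condition with probability at most $e^{-\epsilon^2d/2}$.

Replace each base item $b$ by items $(b,z)$. Every type values $(b,z)$ at $v_z=\langle u_z,\theta\rangle/\sqrt{2\ln2}$, where $\theta$ is standard Gaussian.

Let $Z_j(z)$ be the block of $2^{j^2}$ strings that agree with $z$ outside the first $j^2$ coordinates. A level-$j$ buyer with base demand set $D$ receives the demand set $D\times Z_j(z)$, for an independent uniform $z$. For fixed $d$, the instance has polynomial size.

For any fixed set $Z$ of $n\ge1$ strings, with probability $1-J^{-\omega(1)}$,
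$$(1-\epsilon)\sqrt{\log_2n}-\gamma\ \le\ \max_{z\in Z}v_z\ \le\ \sqrt{\log_2n}+\gamma.\tag{8}$$
This follows from three standard facts [1] about $\max_{z\in Z}\langle u_z,\theta\rangle$.

- Its mean is at most $\sqrt{2\ln n}$.
- By the Sudakov–Fernique inequality, its mean is at least $\sqrt{1-\epsilon}$ times that of the maximum of $n$ independent standard normals. The latter is $\sqrt{2\ln n}-O(1)$.
- It deviates from its mean by more than $x$ with probability at most $2e^{-x^2/2}$.

In particular, (7) and (8) show that the welfare is at least $(1-o(1))\ln J$.

**YES case.** If $q_b$ is the price from Lemma B.2, price every $(b,z)$ at $(1-\epsilon)q_b-2\gamma$. By (8), a $1-o(1)$ fraction of each level $j$ pays $(1-\epsilon)j-2\gamma=(1-o(1))j$. The revenue is $(1-o(1))\ln J$.

**NO case.** Fix prices $p$. For each integer $x\in[0,2J]$, let $n_i(b,x,z)$ count the strings $z'\in Z_i(z)$ with $p_{(b,z')}\le x$. Define the base price $q_b(z)$ to be the least level $i$ for which some $x$ satisfies
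$$n_i(b,x,z)\ge1\quad\text{and}\quad x\le\sqrt{\log_2n_i(b,x,z)}+\gamma+1.\tag{9}$$
If there is no such level, let $q_b(z)=\infty$.

Call a level-$j$ buyer $(D,z,\theta)$ *typical* if both of the following hold.

- Inequality (8) holds for $Z_j(z)$ and for each non-empty set counted by $n_j(b,x,z)$, $b\in D$.
- $n_j(b,x,z)\ge2^{j^2-i^2-\gamma^2}n_i(b,x,z)$ for all $b\in D$, all $x$ and all levels $i\le j$.

Given $Z_j(z)$, the mean of $n_i$ is $2^{i^2-j^2}n_j$. By Markov's inequality, each condition of the second kind fails with probability at most $2^{-\gamma^2}$. There are $J^{O(1)}$ conditions in all, so a buyer is atypical with probability $J^{-\omega(1)}$. Her highest value has second moment $O(J^2)$. By Cauchy–Schwarz, atypical buyers contribute $o(1)$ to the revenue.

Suppose a typical buyer purchases an item. Its price is at most $j+\gamma$. Rounding that price up and using (8) shows that (9) holds at level $j$. Hence $i:=\min_{b\in D}q_b(z)\le j$, and she would pay exactly $i$ in the base instance at prices $q(z)$.

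Let $b$ and $x$ witness (9) at level $i$, and put $\ell=\log_2n_i(b,x,z)\le i^2$. Then $n_j(b,x,z)\ge1$, and
$$\sqrt{\log_2n_j(b,x,z)}\ \ge\ \sqrt{\ell+j^2-i^2}-\gamma\ \ge\ \sqrt\ell+j-i-\gamma.$$
By (8) and (9), the items counted by $n_j(b,x,z)$ offer her utility at least $j-i-\epsilon j-3\gamma-1$. Her value is at most $j+\gamma$, so she pays at most $i+\epsilon j+4\gamma+1$.

For each fixed $z$, Lemma B.2 bounds the base revenue at prices $q(z)$ by $1+o(1)$. Averaging over $z$, the total revenue is at most
$$1+o(1)+\epsilon\sum_jjw_j+\frac{4\gamma+1}{J_0}=1+o(1).\qquad∎$$
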